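\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
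\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The Sample Complexity of \\ \emph{Nonlinear} Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many samples are needed to learn a Schr\"odinger bridge with a local mean-field interaction, the generative model of Grau and Henry-Labord\`ere. We work on the torus $\T^d$ with hard marginal constraints. The marginals have densities bounded above and below, with H\"older smoothness $s\ge0$. The coupling $F$ is analytic, increasing, bounded below and nondegenerate, which covers all positive powers of the density. Let $K$ be the degree of $F$, with $K=\infty$ if $F$ is not a polynomial. Given $n$ samples of each marginal, the minimax risk for the drift, or for the marginal law, at a fixed interior time is $n^{-\gamma+o(1)}$, where
\[
\gamma=\min\Big\{\frac12,\ \inf_{2\le k\le K+1}\frac{k(ks+4)}{(k-1)d+2ks}\Big\}.
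\]
For the entropic transport cost, $4$ is replaced by $2$. An arbitrarily weak interaction therefore destroys the dimension-free rate of the classical bridge. For the Gross-Pitaevskii coupling, the exponent $1/2$ persists exactly up to dimension $4s+16$. The main analytic step uses Galilean invariance to show that the influence function of the drift has almost four derivatives, even for discontinuous marginals.
\end{abstract}

\maketitle

\section{Introduction}

A Schr\"odinger bridge \cite{Leo} used as a generative model has to be learned from samples of its two marginals. For the classical bridge this is statistically easy. At a fixed noise level, the entropic transport cost, the potentials and the drift away from the endpoints can be estimated at the rate $n^{-1/2}$ in every dimension, with no smoothness assumption on the data \cite{Gen,MNW,RS,Str,PNW}. This is one of the main reasons for using entropic transport in high dimension.

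Grau and Henry-Labord\`ere \cite{GHL} proposed a nonlinear bridge, in which a running cost penalizes the density itself. Its potentials solve a nonlinear Schr\"odinger system in imaginary time. They represent the potentials by branching diffusions, and train them with a sample-based kernel loss. Neither step uses a mesh, and both are Monte Carlo averages. One may therefore hope that the nonlinear bridge can also be learned at a dimension-free rate.

We show that it cannot, by any method, and we find the exact exponent. The setting is the torus, with hard marginal constraints, densities bounded above and below, and a local coupling that satisfies (A1)-(A2) below.

Our contributions are as follows:
\begin{enumerate}
\item We identify the minimax exponent for the drift, the intermediate marginals and the cost, in every dimension and for every smoothness (Theorem~\ref{thm:main}). It depends on the coupling only through its degree. For the Gross-Pitaevskii bridge between bounded densities in dimension $d\ge16$, learning the drift to accuracy $\eps$ takes $\eps^{-d/8+o(1)}$ samples.
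\item We bound all derivatives of the bridge with respect to its marginals in negative H\"older norms (Proposition~\ref{prop:influence}). These bounds give an estimator that attains the exponent (Proposition~\ref{prop:upper}).
\item We compute the leading effect on the bridge of a fine-scale oscillation of the data (Proposition~\ref{prop:layer}). This gives the matching lower bound.
\end{enumerate}

\subsection{Related work}

\step{Linear Schr\"odinger bridges.}
The parametric rate for the entropic cost is due to Genevay et al.\ \cite{Gen} and Mena and Niles-Weed \cite{MNW}, who use the smoothness of the entropic potentials. Rigollet and Stromme \cite{RS} treat potentials and couplings. Stromme \cite{Str} and Pooladian and Niles-Weed \cite{PNW} treat the bridge. Recent work covers empirical risk minimization \cite{BNPS}, low-dimensional data \cite{PPY}, and the joint dependence on the sample size and the noise \cite{EOT}. All these results concern $F=0$.

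\step{Mean-field games and planning.}
The nonlinear bridge is the planning problem of mean-field game theory with a quadratic Hamiltonian \cite{LL,Por,BCDN}. Algorithms for it are studied in \cite{BCDN,GHL}, and for nonlocal interactions in \cite{ECH}. We know of no earlier minimax result for it. We need bounds that are uniform over discontinuous marginals, so we include a proof of well-posedness. It uses the Lasry-Lions identity \cite{LL} and the order structure exploited by Gu\'eant \cite{Gue}.

\step{Estimation of nonlinear functionals.}
Smooth integral functionals of a density have the exponent $\min\{1/2,4s/(4s+d)\}$, which is set by the quadratic term \cite{BR,BM}. Our estimator uses Taylor expansion around a pilot, sample splitting and multiscale truncation, as in \cite{KP,RLTV,KL}. Our lower bound uses priors with matching moments, as in \cite{LNS,CL}. These statistical devices are known. The new part is the analysis of the bridge, which shows that the dominant term can have any order from $2$ to $K+1$.

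\section{Semilinear Schr\"odinger bridges from samples}

We write $\T^d=\R^d/\mathbb Z^d$ and $P_t=e^{t\Delta/2}$. We denote by $R$ the law of stationary Brownian motion on $\T^d$ over $[0,T]$, and by $\langle\cdot,\cdot\rangle$ the integral of a product.

\subsection{Formulation}

Let $F:(0,\infty)\to\R$ and $f(m):=\int_1^mF$. Let $K$ be the degree of $F$ if it is a polynomial, and $K=\infty$ otherwise. Our assumptions are:
\begin{itemize}
\item[(A1)] \emph{Monotonicity.} $F$ is real analytic and bounded below, and $F'>0$.
\item[(A2)] \emph{Nondegeneracy.} $F^{(j)}(1)\ne0$ for every integer $1\le j\le K$.
\end{itemize}
They hold for $\kappa m^\theta$ with $\kappa,\theta>0$, for every nonconstant polynomial with nonnegative coefficients, and for $\log(1+m)$. The Gross-Pitaevskii coupling is $F(m)=\kappa m$.

For a pair $\mu=(\mu_0,\mu_T)$ of probability densities, the bridge minimizes
\begin{equation}\label{eq:J}
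J(Q):=H(Q\mid R)+\int_0^T\!\!\int_{\T^d}f(m_t(x))\,\dd x\,\dd t
\end{equation}
over path laws $Q$ whose marginals $m_t$ satisfy $m_0=\mu_0$ and $m_T=\mu_T$. Here $H$ is the relative entropy. The optimality system of \cite{GHL}, with the constant $c$ of that paper absorbed into $F$, is
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\partial_t\varphi_t+\tfrac12\Delta\varphi_t&=\varphi_t\,F(\varphi_t\bar\varphi_{T-t}),&\qquad \varphi_0\bar\varphi_T&=\mu_0,\\
\partial_t\bar\varphi_t+\tfrac12\Delta\bar\varphi_t&=\bar\varphi_t\,F(\bar\varphi_t\varphi_{T-t}),& \bar\varphi_0\varphi_T&=\mu_T.
\end{aligned}
\right.
\end{equation}
A \emph{solution} means a mild solution with $\log\varphi$ and $\log\bar\varphi$ bounded. Fix $t_0\in(0,T)$. The quantities to be learned are the drift, the marginal and the cost:
\[
b_{t_0}:=\nabla\log\varphi_{t_0},\qquad m_{t_0}=\varphi_{t_0}\bar\varphi_{T-t_0},\qquad
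\cC:=\min J-\langle\mu_0,\log\mu_0\rangle-\langle\mu_T,\log\mu_T\rangle .
\]
The entropies are subtracted so that $\cC$ is the usual entropic transport cost when $F=0$.

Fix $M\ge2$. Let $\cM_0$ be the set of pairs of probability densities with values in $[1/M,M]$. For $s>0$, let $\cM_s\subset\cM_0$ consist of the pairs whose H\"older $C^s$ norms are at most $M$. We observe $n$ samples from $\mu_0$ and $n$ from $\mu_T$, all independent. The minimax risk for a quantity $A$ is
\[
\mathcal R_n(A):=\inf_{\widehat A}\ \sup_{\mu\in\cM_s}\E_\mu\|\widehat A-A(\mu)\| .
\]
For $b_{t_0}$ and $m_{t_0}$, the norm may be any Lebesgue norm on $\T^d$, from $L^1$ to $L^\infty$. Throughout, constants may depend on $d,T,t_0,F,s,M$ and on auxiliary exponents, but not on $n$ or $\mu$.

\subsection{Main result}

For $q\in\{2,4\}$ and integers $k\ge2$, set
\begin{equation}\label{eq:gamma}
\gamma_{q,k}:=\frac{k(ks+q)}{(k-1)d+2ks},\qquad
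\gamma_q:=\min\Big\{\frac12,\ \inf_{2\le k\le K+1}\gamma_{q,k}\Big\}.
\end{equation}

\begin{theorem}[Minimax rates]\label{thm:main}
Assume \textnormal{(A1)-(A2)}. For all $d\ge1$, $s\ge0$, $M\ge2$ and $0<t_0<T$, as $n\to\infty$,
\[
\mathcal R_n(b_{t_0})=n^{-\gamma_4+o(1)},\qquad
\mathcal R_n(m_{t_0})=n^{-\gamma_4+o(1)},\qquad
\mathcal R_n(\cC)=n^{-\gamma_2+o(1)} .
\]
The upper bounds need only \textnormal{(A1)}. The lower bounds hold even when $\mu_0$ is known to be uniform.
\end{theorem}

\noindent Appendix~\ref{app:main} deduces the theorem from the propositions of Sections~\ref{sec:dep}-\ref{sec:layer}.

\begin{remark}[Critical dimensions]
We have $\gamma_q=1/2$ if and only if $d\le2ks+2qk/(k-1)$ for all $2\le k\le K+1$. For the Gross-Pitaevskii drift this reads $d\le4s+16$, and above that dimension $\gamma_4=(4s+8)/(4s+d)$. For $s=0$, the exponent is the smaller of $1/2$ and the entry below.
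\begin{center}
\begin{tabular}{lcccc}
\toprule
Coupling & $\kappa m$ & $\kappa m^2$ & $\kappa m^K$ & not a polynomial\\
\midrule
Drift and marginal & $8/d$ & $6/d$ & $4(K+1)/(Kd)$ & $4/d$\\
Cost & $4/d$ & $3/d$ & $2(K+1)/(Kd)$ & $2/d$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\begin{remark}[Every order occurs]
As $d\to\infty$, $d\,\gamma_{q,k}$ tends to $s(k-1)+2s+q+(s+q)/(k-1)$. Hence, in high dimension, a given $3\le k\le K+1$ is the unique minimizer in \eqref{eq:gamma} when $s=q/(k(k-2))$. For a coupling that is not a polynomial, there are thus infinitely many regimes as $(s,d)$ varies.
\end{remark}

\begin{remark}[Origin of the exponent]
An oscillation of the data at scale $h$ survives for a time $h^2$, so it changes the running cost by order $h^2$. The interior of the bridge responds only to the way this extra cost depends on the surrounding flow. A constant velocity merely translates the oscillation. The first effect comes from the strain accumulated during the time $h^2$, and has order $h^4$.

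With amplitude $h^s$, the term of order $k$ thus has size $h^{q+ks}$. The samples cannot detect it once $n^kh^{(k-1)d+2ks}$ is small, which gives $\gamma_{q,k}$. The bound $k\le K+1$ reflects the tree expansion of \cite{GHL}: one vertex joins at most $K+1$ copies of the oscillation, and each further vertex costs a further power of $h$.
\end{remark}

\section{Dependence of the bridge on its marginals}\label{sec:dep}

Let $L_0^\infty$ be the space of pairs of bounded functions on $\T^d$ with zero means. For pairs, $\langle\cdot,\cdot\rangle$ includes the sum over the two components.

\begin{proposition}[Well-posedness]\label{prop:wp}
Assume \textnormal{(A1)}. For $\mu\in\cM_0$, the system \eqref{eq:system} has a unique solution with $\int\log\varphi_{t_0}=0$, and it gives the unique minimizer of \eqref{eq:J}. Uniformly in $\mu$, the functions $\log\varphi$ and $\log\bar\varphi$ are bounded, and so is each of their derivatives on compact subsets of $(0,T)\times\T^d$. The functions $\log\varphi_{t_0}$, $\log\bar\varphi_{T-t_0}$ and the cost are real analytic in $\mu$ for the $L^\infty$ norm, and
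\begin{equation}\label{eq:DC}
D\cC(\mu)[\delta]=-\big\langle\delta,(\log\varphi_0,\log\bar\varphi_0)\big\rangle,\qquad\delta\in L_0^\infty.
\end{equation}
\end{proposition}

It is enough to estimate scalar functionals. For a smooth $\zeta$ with $\int\zeta=0$, put
\[
\Theta_\zeta(\mu):=\langle\zeta,\log\varphi_{t_0}\rangle,\qquad
\bar\Theta_\zeta(\mu):=\langle\zeta,\log\bar\varphi_{T-t_0}\rangle .
\]
Below, $\Theta$ is one of these with $q=4$, or $\Theta=\cC$ with $q=2$. We measure perturbations in the negative H\"older norms
\[
\|\delta\|_{-\sigma}:=\sup_{0<t\le T}t^{\sigma/2}\|P_t\delta\|_\infty .
\]

\begin{definition}[Admissible exponents]\label{def:adm}
A pair $(\sigma,\beta)$ is \emph{admissible} in each of three cases:
\begin{itemize}
\item[(i)] $\sigma=\beta=0$;
\item[(ii)] $K<\infty$ and $0<\beta=K\sigma<1$;
\item[(iii)] $K=1$ and $\sigma=\beta=4/3$.
\end{itemize}
\end{definition}

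\begin{proposition}[Regularity of influence functions]\label{prop:influence}
Assume \textnormal{(A1)}. Let $(\sigma,\beta)$ be admissible, $0<\alpha<q-\beta$ and $k\ge1$. For $\mu\in\cM_0$ and $\delta_2,\dots,\delta_k\in L^\infty_0$, there is a pair of functions $\ell$ such that
\[
D^k\Theta(\mu)[\,\cdot\,,\delta_2,\dots,\delta_k]=\langle\,\cdot\,,\ell\rangle,\qquad
\|\ell\|_{C^\alpha}\le C_k\prod_{i=2}^k\|\delta_i\|_{-\sigma}.
\]
The constant is uniform over $\mu\in\cM_0$ and $\|\zeta\|_{C^1}\le1$.
\end{proposition}

\noindent The proofs are in Appendices~\ref{app:wp} and~\ref{app:influence}. For $k=1$ we call $\ell$ the \emph{influence function} of $\Theta$ at $\mu$.

\section{A rate-optimal estimator}\label{sec:est}

We use the periodized Meyer wavelet basis on each component of a pair. Let $W_j\subset L_0^\infty$, $j\ge0$, be the span of the wavelets of level $j$. We write $[g]_j$ for the projection of $g$ onto $W_j$, and $[g]_{<J}:=\sum_{j<J}[g]_j$.

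For a tuple of levels $\bj=(j_1,\dots,j_k)$, let $j^*$ be its largest entry and $|\bj|$ the sum of its entries. Define
\[
G(\bj):=qj^*+\sigma_K\big(|\bj|-(K+1)j^*\big)_+,\qquad \sigma_1:=\tfrac43,\quad\sigma_K:=\tfrac1K\ \ (2\le K<\infty),
\]
and $G(\bj):=qj^*$ if $K=\infty$. Proposition~\ref{prop:influence} bounds the block $\bj$ of the Taylor expansion of $\Theta$ by about $2^{-G(\bj)-s|\bj|}$. We keep the blocks for which this exceeds the target accuracy:
\[
\mathcal J_k:=\big\{\bj\in\{0,1,2,\dots\}^k:\ 2^{G(\bj)+s|\bj|}\le n^{\gamma_q}\big\}.
\]
Fix a small $\eps>0$, and let $J$ be the largest integer with $2^{Jd}\le n^{1-\eps}$. In the single case $(s,K)=(0,\infty)$, we also require $j^*<J$ in $\mathcal J_k$.

\begin{algorithm}[ht]
\caption{Estimating a functional of the bridge}\label{alg}
\KwIn{Samples of $\mu_0$ and $\mu_T$, functional $\Theta$, Taylor order $p$.}
Form empirical pairs $\hat\mu^{0},\dots,\hat\mu^{p}$ from $p+1$ disjoint folds of size $\lfloor n/(p+1)\rfloor$\;
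Choose $\tilde\mu\in\cM_s$, from a finite net, minimizing $\|[\tilde\mu-\hat\mu^{0}]_{<J}\|_\infty$ up to $1/n$\;
$\displaystyle\widehat\Theta\gets\Theta(\tilde\mu)+\sum_{k=1}^p\frac1{k!}\sum_{\bj\in\mathcal J_k}D^k\Theta(\tilde\mu)\big[[\hat\mu^{1}-\tilde\mu]_{j_1},\dots,[\hat\mu^{k}-\tilde\mu]_{j_k}\big]$\;
Clip $\widehat\Theta$ to a fixed bounded interval containing $\Theta(\cM_0)$\;
\end{algorithm}

\begin{proposition}[Upper bound]\label{prop:upper}
Assume \textnormal{(A1)}. For every small $\eps>0$ there are $p$ and $C$ such that Algorithm~\ref{alg} satisfies $\E_\mu|\widehat\Theta-\Theta(\mu)|\le Cn^{-\gamma_q+5\eps}$, uniformly over $\mu\in\cM_s$ and $\|\zeta\|_{C^1}\le1$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:upper}. The nonlinear system is solved only at the pilot $\tilde\mu$. The derivatives require only linearized systems.

\section{Boundary layers}\label{sec:layer}

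The lower bound comes from oscillating perturbations of the uniform pair $\mathbf 1=(1,1)$. Adding a constant $c$ to $F$ multiplies both potentials by $e^{c(t-T/2)}$ and changes none of the quantities to be learned. In this section we normalize $F(1)=0$, and write $\Pi(m):=mF(m)-f(m)$ for the pressure.

\begin{proposition}[Effect of a fine-scale oscillation]\label{prop:layer}
Assume \textnormal{(A1)}. There is $\eps_1>0$ with the following property. Let $0<h\le1$. Let $\delta$ be a complex perturbation of one of the two marginals, with zero mean and $\|\delta\|_\infty\le\eps_1$. Suppose that $u_t:=P_t\delta$ satisfies
\begin{equation}\label{eq:osc}
\|\nabla^iu_t\|_\infty\le h^{-i}(1+t/h^2)^{-6},\qquad 0\le i\le3,\quad t\ge0 .
\end{equation}
Then the holomorphic extension of $\cC$ satisfies
\begin{equation}\label{eq:layerC}
\cC(\mathbf 1+\delta)=\int_0^\infty\!\!\int f(1+u)\,\dd x\,\dd t+O(h^{5/2}).
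\end{equation}
Let $\zeta=\cos2\pi x_1$ and $\Theta\in\{\Theta_\zeta,\bar\Theta_\zeta\}$. Let $\ell$ be the component, on the perturbed marginal, of the influence function of $\Theta$ at $\mathbf 1$. Then $\ell$ can be taken to be a multiple of $\zeta$, and for some linear functional $\Lambda$,
\begin{equation}\label{eq:layerT}
\Theta(\mathbf 1+\delta)=\Lambda(\delta)+\int_0^\infty\!\!\int\ell''(x_1)\Big[t\,\Pi(1+u)+\frac{t^2}2F(1+u)\,\partial_1^2u\Big]\dd x\,\dd t+O(h^{9/2}).
\end{equation}
\end{proposition}

\noindent The proof is in Appendix~\ref{app:layer}. By \eqref{eq:osc}, the integrals in \eqref{eq:layerC} and \eqref{eq:layerT} are $O(h^2)$ and $O(h^4)$.

\section{Discussion}

The classical bridge sees its marginals only through the heat kernel. A local interaction makes it sensitive to their fine structure, and Theorem~\ref{thm:main} measures the statistical price. The price is nil, at the level of exponents, for the drift in dimension at most $8$. In high dimension it is a curse of dimensionality that no loss function or architecture can avoid over $\cM_s$. This is consistent with \cite{GHL}, whose experiments with a density-dependent coupling are two-dimensional.

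The theorem identifies exponents, and leaves factors $n^{o(1)}$ undetermined. It does not cover the whole space, densities that vanish, soft terminal constraints, or the coupling $\log m$, which is unbounded below. We make no claim about the running time of Algorithm~\ref{alg}.

\begin{thebibliography}{99}

\bibitem{Leo} C.~L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.} 34, 2014.

\bibitem{Gen} A.~Genevay, L.~Chizat, F.~Bach, M.~Cuturi, and G.~Peyr\'e. Sample complexity of Sinkhorn divergences. \emph{AISTATS}, 2019.

\bibitem{MNW} G.~Mena and J.~Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. \emph{NeurIPS}, 2019.

\bibitem{RS} P.~Rigollet and A.~J. Stromme. On the sample complexity of entropic optimal transport. \emph{Ann. Statist.} 53, 2025.

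\bibitem{Str} A.~J. Stromme. Sampling from a Schr\"odinger bridge. \emph{AISTATS}, 2023.

\bibitem{PNW} A.-A. Pooladian and J.~Niles-Weed. Plug-in estimation of Schr\"odinger bridges. \emph{SIAM J. Math. Data Sci.} 7, 2025.

\bibitem{GHL} M.~Grau and P.~Henry-Labord\`ere. Generative modeling via nonlinear Schr\"odinger bridges and branching diffusions. arXiv:2610.29476, 2026.

\bibitem{BNPS} D.~Belomestny, A.~Naumov, N.~Puchkin, and D.~Suchkov. Schr\"odinger bridge problem via empirical risk minimization. arXiv:2602.08374, 2026.

\bibitem{PPY} A.~Patarusau, N.~Puchkin, and K.~Yakovlev. On approximation and estimation of Schr\"odinger potentials in a low-dimensional data model. arXiv:2611.36333, 2026.

\bibitem{EOT} Minimax estimation in entropic optimal transport. Preprint, arXiv:2612.36049, 2026.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.

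\bibitem{Por} A.~Porretta. On the planning problem for the mean field games system. \emph{Dyn. Games Appl.} 4, 2014.

\bibitem{BCDN} J.-D. Benamou, G.~Carlier, S.~Di~Marino, and L.~Nenna. An entropy minimization approach to second-order variational mean-field games. \emph{Math. Models Methods Appl. Sci.} 29, 2019.

\bibitem{ECH} A.~Eldesoukey, Y.~Chen, and A.~Halder. A generalized Sinkhorn algorithm for mean-field Schr\"odinger bridge. arXiv:2604.06531, 2026.

\bibitem{Gue} O.~Gu\'eant. Mean field games equations with quadratic Hamiltonian: a specific approach. \emph{Math. Models Methods Appl. Sci.} 22, 2012.

\bibitem{BR} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 1988.

\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 1995.

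\bibitem{KP} G.~Kerkyacharian and D.~Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 1996.

\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 2008.

\bibitem{KL} V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.

\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.

\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.

\bibitem{GN} E.~Gin\'e and R.~Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.

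\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:wp}}\label{app:wp}

\step{Setting.}
Write $\psi_t:=\bar\varphi_{T-t}$, so that $m=\varphi\psi$ and $\partial_t\psi=\frac12\Delta\psi-F(m)\psi$. We use freely the bounds $\|\nabla^iP_tg\|_\infty\le Ct^{-i/2}\|g\|_\infty$ and interior regularity for the heat equation. In particular, solutions are smooth for $0<t<T$, with bounds that depend only on the bounds for $\log\varphi$ and $\log\psi$.

\step{Step 1: verification and uniqueness.}
Given a solution, the Feynman-Kac formula shows that
\[
\dd Q:=\psi_0(X_0)\,e^{-\int_0^TF(m_t(X_t))\dd t}\,\varphi_T(X_T)\,\dd R
\]
has marginals $m_t$. If $Q'$ has finite entropy, marginals $m'_t$ and endpoints $\mu'$, then
\begin{equation}\label{eq:ent}
H(Q'\mid R)=H(Q'\mid Q)+\langle\log\psi_0,\mu_0'\rangle+\langle\log\varphi_T,\mu_T'\rangle-\iint F(m)\,m' .
\end{equation}
Since $f$ is convex, this gives
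\begin{equation}\label{eq:subgrad}
J(Q')-J(Q)\ge H(Q'\mid Q)+\big\langle(\log\psi_0,\log\varphi_T),\mu'-\mu\big\rangle .
\end{equation}
So $Q$ is the unique minimizer. Two solutions with the same data have the same $Q$ and $m$, hence the same product $\psi_0(X_0)\varphi_T(X_T)$. They therefore agree up to the scaling $(\varphi,\psi)\mapsto(c\varphi,\psi/c)$.

\step{Step 2: a priori bounds.}
In this step we add a constant so that $F\ge0$. Let $B_t:=\min\varphi_t\cdot\max\psi_t$. Evaluating the equations at extremal points gives, for a.e.\ $t$,
\[
\frac{\dd}{\dd t}\log\min\varphi_t\le F(B_t),\qquad\frac{\dd}{\dd t}\log\max\psi_t\le-F(B_t).
\]
Hence $B_t$ is nonincreasing, and $B_t\le\min\varphi_0\cdot\|\psi_0\|_\infty\le M$. The first inequality now gives $\min\varphi_0\ge e^{-TF(M)}\operatorname{ess\,inf}\varphi_T$. Using the boundary conditions and $\psi_T\le P_T\psi_0$, we get
\[
\|\psi_0\|_\infty\le\frac M{\min\varphi_0}\le\frac C{\operatorname{ess\,inf}\varphi_T}\le CM\max\psi_T\le C'\|\psi_0\|_1 .
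\]
Thus the probability density $\pi:=\psi_0/\|\psi_0\|_1$ is bounded. Let $\E^{y\to x}$ refer to the Brownian bridge of duration $T/2$. The heat kernel at time $T/2$ is bounded below, so Jensen's inequality gives
\[
\log\psi_{T/2}(x)\ge\log\|\psi_0\|_\infty-C-\int\pi(y)\,\E^{y\to x}\Big[\int_0^{T/2}F(m_t(X_t))\,\dd t\Big]\dd y .
\]
The measure $\pi(y)\,\dd y\,\dd x$ is at most $C$ times the law of $(X_0,X_{T/2})$ under $R$. The integral in $x$ of the last term is therefore at most $C\iint F(m)$. The same argument applies to $\varphi$. With $\Omega:=\log(\|\psi_0\|_\infty\|\varphi_T\|_\infty)$, we obtain
\[
0=\log\int m_{T/2}\ge\int\log m_{T/2}\ge\Omega-C-C\iint F(m).
\]
Formula \eqref{eq:ent} with $Q'=Q$ gives $\iint mF(m)\le\Omega$. Moreover $F(m)\le F(L)+mF(m)/L$ for every $L>0$. Taking $L$ large, we conclude that $\Omega\le C$.

Scale the solution so that $\|\varphi_T\|_\infty=1$. Then $\varphi\le1$ and $\psi\le C$. The boundary conditions bound $\varphi_T$ and $\psi_0$ from below, and the Feynman-Kac formula extends these bounds to all times. The normalization $\int\log\varphi_{t_0}=0$ changes only the constants.

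\step{Step 3: a fixed-point formulation.}
We cut the bridge at $t_0$ and read each side from its own endpoint. Put $S_0:=t_0$ and $S_1:=T-t_0$, and
\[
(m^0_t,U^0_t):=(m_t,\log\varphi_t),\qquad(m^1_t,U^1_t):=(m_{T-t},\log\bar\varphi_t).
\]
Write also $(\mu^0,\mu^1):=(\mu_0,\mu_T)$. On $(0,S_i)$, side $i$ solves
\begin{equation}\label{eq:mfg}
\partial_tm=\tfrac12\Delta m-\dv(m\nabla U),\qquad\partial_tU+\tfrac12\Delta U+\tfrac12\nabla U\cdot\nabla U=F(m),\qquad m_0=\mu^i .
\end{equation}
At the junction, that is at the times $S_0$ and $S_1$, we have
\begin{equation}\label{eq:junction}
m^0=m^1=e^{U^0+U^1}=:m_* .
\end{equation}
For $z=(m^i,U^i)_{i=0,1}$, define
\[
\Gamma^i:=P_{S_i/2}\big[m^ie^{-U^i}\big]_{S_i/2}-\int_{S_i/2}^{S_i}P_{S_i-\tau}\big[F(m^i)m^ie^{-U^i}\big]_\tau\,\dd\tau ,
\]
and $Y^0:=\log\Gamma^1-\int\log\Gamma^1$, $Y^1:=\log\Gamma^0$. Let $\cN(z)$ have, on side $i$, the two components
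\[
-\int_0^tP_{t-\tau}\dv(m^i\nabla U^i)\,\dd\tau,\qquad
P_{S_i-t}Y^i+\int_t^{S_i}P_{\tau-t}\big[\tfrac12\nabla U^i\cdot\nabla U^i-F(m^i)\big]\dd\tau .
\]
A normalized solution satisfies
\begin{equation}\label{eq:fp}
z=\cN(z)+(P_t\mu,0).
\end{equation}
Conversely, a solution of \eqref{eq:fp} satisfies \eqref{eq:mfg}. Then $g=m^ie^{-U^i}$ solves $\partial_tg=\frac12\Delta g-F(m^i)g$, so $\Gamma^i=g_{S_i}$. At the junction, $m^0=e^{U^0+U^1}$ and $m^1$ is a constant multiple of it. Both have mass one, so \eqref{eq:junction} holds. If $z$ is real, with $\log m^i$, $U^i$ and $\nabla U^i$ bounded, gluing the two sides gives a solution of \eqref{eq:system}.

For $\sigma\in[0,1)\cup\{4/3\}$, put $\nu:=(\sigma-1)_+/2$. Let $X_\sigma$ be the Banach space of complex $z$ such that $m^i,\nabla U^i$ are continuous for $t\in(0,S_i]$, $U^i$ is continuous for $t\in[0,S_i]$, and
\[
\|z\|_{X_\sigma}:=\max_i\sup_t\big(t^{\sigma/2}\|m^i_t\|_\infty+\|U^i_t\|_\infty+t^\nu\|\nabla U^i_t\|_\infty\big)<\infty .
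\]
Let $\mathcal Z$ be the set of normalized solutions with data in $\cM_0$. It is bounded in $X_0$ by Step~2 and Duhamel's formula. For $0\le a<1$ and $a\neq1/2$,
\begin{equation}\label{eq:beta}
\int_0^t(t-\tau)^{-1/2}\tau^{-a}\,\dd\tau\le Ct^{1/2-a},\qquad
\int_t^T(\tau-t)^{-1/2}\tau^{-a}\,\dd\tau\le Ct^{-(a-1/2)_+}.
\end{equation}
Let $(\sigma,\beta)$ be admissible. On an $X_\sigma$-ball of small fixed radius around a point of $\mathcal Z$, we have $|m\nabla U|\le Ct^{-\sigma/2-\nu}$ and $|\nabla U|^2+|F(m)|\le Ct^{-\beta/2}$. Also, $\Gamma^i$ is bounded in $C^1$ and stays near a compact subset of $(0,\infty)$. Since $\sigma/2+\nu<1$ and $\nu=(\beta-1)_+/2$, \eqref{eq:beta} shows that $\cN$ is a bounded holomorphic map from that ball to $X_\sigma$.

\step{Step 4: the linearized operator.}
Let $L_z:=D\cN(z)$, with $z$ a solution of \eqref{eq:fp}. Given $\delta\in L_0^\infty$ and a smooth $\zeta$ of mean zero, consider
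\begin{equation}\label{eq:linfp}
(I-L_z)(\rho,w)=\big((P_t\delta^0,\,0),\ (P_t\delta^1,\,P_{S_1-t}(\zeta/m_*))\big).
\end{equation}
On each side, a solution of \eqref{eq:linfp} satisfies
\begin{equation}\label{eq:lin}
\partial_t\rho=\tfrac12\Delta\rho-\dv(\rho\nabla U+m\nabla w),\quad
\partial_tw+\tfrac12\Delta w+\nabla U\cdot\nabla w=F'(m)\rho,\quad\rho_0=\delta^i .
\end{equation}
As in Step~3, the variation of $\log\Gamma^i$ is the value of $\rho^i/m_*-w^i$ at $S_i$. Since $\rho^0$, $\rho^1$ and $\zeta$ have mean zero, we get
\begin{equation}\label{eq:linjunction}
\rho^1=m_*(w^0+w^1),\qquad\rho^0=\rho^1-\zeta\qquad\text{at the junction.}
\end{equation}
Any two solutions of the equations in \eqref{eq:lin} satisfy the Lasry-Lions identity
\begin{equation}\label{eq:LL}
\frac{\dd}{\dd t}\langle w,\rho'\rangle=\int m\nabla w\cdot\nabla w'+F'(m)\rho\rho' .
\end{equation}

Let $z\in\mathcal Z$. Then $L_z$ is compact on $X_0$: on the image of the unit ball, $\rho$, $w$ and $\nabla w$ are uniformly H\"older up to $t=0$. We check that $I-L_z$ is injective. Take a real solution of \eqref{eq:linfp} with $\delta=0$ and $\zeta=0$. On side $1$ put $v:=\rho^1/m^1-w^1$. The pair $(m^1,\log m^1-U^1)$ solves the equations in \eqref{eq:mfg} with time reversed, and $(\rho^1,v)$ solves their linearization. At the junction, $(\rho^1,v)=(\rho^0,w^0)$. Also $\rho^i_t\to0$ uniformly as $t\to0$. Integrating \eqref{eq:LL} over both sides gives
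\[
\iint\big(m^0|\nabla w^0|^2+F'(m^0)(\rho^0)^2\big)+\iint\big(m^1|\nabla v|^2+F'(m^1)(\rho^1)^2\big)=0 .
\]
So $\rho=0$, and $w^0,w^1$ are constants. The definition of $Y^0$ gives $w^0=0$, and \eqref{eq:linjunction} gives $w^1=0$. By the Fredholm alternative, $I-L_z$ is invertible on $X_0$.

The inverse is bounded uniformly over $\mathcal Z$. Indeed, any sequence in $\mathcal Z$ has a subsequence along which the data converge weakly-$*$, and $(m,U,\nabla U)$ converges boundedly, and uniformly away from $t=0$. The limit lies in $\mathcal Z$. The operators $L_z$ converge in norm, because the times $\tau\le\eps$ contribute $O(\sqrt\eps)$ to them.

Finally, let $\sigma\in[0,1)\cup\{4/3\}$, admissible or not. For $z$ near $\mathcal Z$ in $X_0$, the coefficients of $L_z$ are bounded. By \eqref{eq:beta}, $L_z$ is then bounded on $X_\sigma$, it depends on $z\in X_0$ in a Lipschitz way, and $L_z^2$ maps $X_\sigma$ to $X_0$. The identity $(I-L_z)^{-1}=I+L_z+(I-L_z)^{-1}L_z^2$ shows that $(I-L_z)^{-1}$ is bounded on $X_\sigma$, uniformly over $\mathcal Z$.

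\step{Step 5: holomorphic branches and existence.}
The implicit function theorem, with the uniform bounds of Steps~3 and~4, gives the following statement.

\begin{lemma}\label{lem:branch}
For admissible $(\sigma,\beta)$ there are $\eps_0,C>0$ such that the following holds for all $z\in\mathcal Z$, with data $\mu$. On the set of complex $\delta\in L_0^\infty$ with $\|\delta\|_{-\sigma}<\eps_0$, equation \eqref{eq:fp} with data $\mu+\delta$ has a locally unique solution $z(\delta)$, holomorphic in $\delta$. It satisfies $\|z(\delta)-z\|_{X_\sigma}\le C\|\delta\|_{-\sigma}$ and $\|(I-L_{z(\delta)})^{-1}\|_{X_\sigma\to X_\sigma}\le C$.
\end{lemma}

For $\sigma=0$ and small real $\delta$, the branch is real and its densities are bounded below, so it solves \eqref{eq:system}. The uniform pair has a solution that is constant in space. Since $\cM_0$ is convex and $\eps_0$ is uniform, every $\mu\in\cM_0$ has a solution, and it is analytic in $\mu$. By local uniqueness, the branches for different $\sigma$ agree when $\|\delta\|_\infty$ is small.

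Apply \eqref{eq:subgrad} to the minimizers for $\mu$ and $\mu'$, in both orders. The potentials are continuous in $\mu$, so the derivative of $\min J$ is $(\log\psi_0,\log\varphi_T)$. The boundary conditions then give \eqref{eq:DC}. \qed

\section{Proof of Proposition \ref{prop:influence}}\label{app:influence}

We regard periodic functions as functions on $\R^d$. Fix $x_0$ and put $r=r(t,x):=\min\{1,|x-x_0|+\sqrt t\}$.

\begin{lemma}\label{lem:grad}
Let $S\le T$. Let $v$ grow at most linearly in $x$ and solve $\partial_tv+\frac12\Delta v=g$ on $(0,S]\times\R^d$. Suppose that $\|\nabla v_S\|_{C^1}\le1$ and $|g|\le t^{-a}r^{\lambda}$, where $0\le a<1/2$ and $0\le\lambda\le1$. Then $\nabla v$ is bounded and continuous up to $t=0$, and
\[
|\nabla v(t,x)-\nabla v(0,x_0)|\le Cr^\theta\qquad\text{whenever }0<\theta<1\text{ and }\theta\le1+\lambda-2a .
\]
\end{lemma}

\begin{proof}
We have $\nabla v_t=P_{S-t}\nabla v_S-\int_t^S\nabla P_{\tau-t}g_\tau\,\dd\tau$. This gives boundedness and continuity, so we may assume $r=r(t,x)<1$. The first term varies by $O(r)$ between the two points. At either point, the times $\tau\le4r^2$ contribute $O(r^{1+\lambda-2a})$. For $\tau>4r^2$, the mean value theorem for the heat kernel bounds the difference of the two integrands by $Cr\,\tau^{-1-a+\lambda/2}$. Its integral is $O(r^\theta)$.
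\end{proof}

Exchanging the two marginals turns $\bar\Theta_\zeta$ into a functional of the form $\Theta_\zeta$. So we consider $\Theta_\zeta$ and $\cC$ only. Fix $\mu\in\cM_0$, and let $z=z(\delta)$ be the complex branch of Lemma~\ref{lem:branch}.

\step{Step 1: the influence function.}
Let $(\rho,w)$ solve \eqref{eq:linfp} at $z(\delta)$, with the given $\zeta$ and zero initial densities. It is holomorphic in $\delta$ and bounded in $X_\sigma$. Put $\ell(\delta):=(w^0_0,w^1_0)$.

Suppose that $\delta$ is real and small in $L^\infty$. The derivative $(\rho',w')$ of the branch in a direction $\delta'$ solves \eqref{eq:linfp} with initial densities $\delta'$ and $\zeta=0$. Both solutions lie in $X_0$. By \eqref{eq:LL}, $\langle w,\rho'\rangle-\langle w',\rho\rangle$ is constant in time on each side. Sum over the two sides. At $t=0$ the sum is $\langle\delta',\ell(\delta)\rangle$, and at the junction it is $\langle\zeta,w'^{\,0}\rangle$, by \eqref{eq:linjunction}. Hence
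\begin{equation}\label{eq:infl}
D\Theta(\mu+\delta)[\delta']=\langle\delta',\ell(\delta)\rangle .
\end{equation}
For $\Theta=\cC$, the same formula holds with $\ell(\delta):=-(U_0^0,U_0^1)$, by \eqref{eq:DC}. It is enough to prove
\begin{equation}\label{eq:goal}
\|\ell(\delta)\|_{C^\alpha}\le C\qquad\text{for all complex $\delta$ with }\|\delta\|_{-\sigma}<\eps_0 .
\end{equation}
Indeed, the proposition then follows by differentiating \eqref{eq:infl} $k-1$ times at $\delta=0$ and applying Cauchy's inequality. From now on we work on one side, for $0<t\le S:=S_i/2$. Cases (i)-(iii) are those of Definition~\ref{def:adm}.

\step{Step 2: bounds on the coefficients.}
We have $|m|\le Ct^{-\sigma/2}$, $|\nabla U|\le Ct^{-\nu}$ and $|F'(m)|\le Ct^{-(\beta-\sigma)/2}$. Rescale the cylinder $[t/2,2t]\times B(x,\sqrt t)$ to unit size, and put $\hat m=t^{\sigma/2}m$ and $\hat B=t^\nu\nabla U$. In the new variables these bounded functions solve forward and backward heat equations with the right-hand sides
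\[
-\dv\big(t^{1/2-\nu}\hat m\hat B\big),\qquad\nabla\big(t^{1/2+\nu}F(t^{-\sigma/2}\hat m)-\tfrac12t^{1/2-\nu}\hat B\cdot\hat B\big).
\]
The nonlinearities are smooth, uniformly in $t$, because $\nu<1/2$ and $\beta/2\le1/2+\nu$. Interior regularity gives
\begin{equation}\label{eq:coef}
t|\nabla m|\le Ct^{(1-\sigma)/2},\qquad t|\nabla^2U|\le Ct^{1/2-\nu}.
\end{equation}
It also bounds $U_S$ and $w_S$ in $C^3$, so that Lemma~\ref{lem:grad} is available.

Put $\bb:=\nabla U(0,x_0)$ in cases (i)-(ii), and $\bb:=0$ in case (iii). For every $\theta<1$,
\begin{equation}\label{eq:b}
|\nabla U-\bb|\le Ct^{-\beta/2}r^\theta .
\end{equation}
In cases (i)-(ii) this follows from Lemma~\ref{lem:grad} with $a=\beta/2$ and $\lambda=0$, together with $\sqrt t\le Cr$. In case (iii) it follows from $t^{-1/6}=t^{-2/3}\sqrt t$.

\step{Step 3: first bounds on $(\rho,w)$.}
Since $\rho_0=0$, we have
\begin{equation}\label{eq:duh}
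\rho_t=-\int_0^tP_{t-\tau}\dv(\rho\nabla U+m\nabla w)\,\dd\tau .
\end{equation}
By \eqref{eq:beta}, $|\rho|\le Ct^{(1-\sigma)/2-\nu}$. In cases (i)-(ii), the source $F'(m)\rho-\nabla U\cdot\nabla w$ of the equation for $w$ is therefore bounded.

In case (iii) this source is $O(t^{-1/3})$, so $\nabla w$ is bounded. Then \eqref{eq:duh} gives $|\rho|\le Ct^{-1/6}$, and the source is $O(t^{-1/6})$. Put $\ba:=\nabla w(0,x_0)$. By Lemma~\ref{lem:grad},
\begin{equation}\label{eq:first}
|\rho|\le Ct^{(1-\sigma)/2},\qquad|\nabla w-\ba|\le Cr^\theta ,
\end{equation}
for every $\theta<1$ in cases (i)-(ii), and for $\theta=2/3$ in case (iii).

\step{Step 4: subtracting a Galilean boost.}
The equations in \eqref{eq:mfg} are invariant under
\[
(m,U)\longmapsto\big(m(t,x-t\ba),\ U(t,x-t\ba)+\ba\cdot x-\tfrac t2\,\ba\cdot\ba\big).
\]
The derivative of this symmetry is $(-t\,\ba\cdot\nabla m,\ \ba\cdot x-t\,\ba\cdot\nabla U)$. It solves the equations in \eqref{eq:lin}, also for complex $\ba$, by linearity. So does
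\[
\tilde\rho:=\rho+t\,\ba\cdot\nabla m,\qquad\tilde w:=w-\ba\cdot(x-x_0)+t\,\ba\cdot\nabla U .
\]
As $t\to0$, $\tilde\rho\to0$ in distributions, so \eqref{eq:duh} holds for $(\tilde\rho,\tilde w)$. Moreover $\tilde w_0-w_0$ is affine.

By \eqref{eq:coef} and \eqref{eq:first}, $|\tilde\rho|\le Ct^{(1-\sigma)/2}$ and $|\nabla\tilde w|\le Cr^\theta$, with $\theta$ as in \eqref{eq:first}. Here we used $t^{1/2-\nu}\le Cr^\theta$. The flux $\tilde\rho\nabla U+m\nabla\tilde w$ is thus $O(t^{-\sigma/2}r^\theta)$. Since $r(\tau,y)\le r(t,x)+|x-y|$ for $\tau\le t$, formula \eqref{eq:duh} gives
\begin{equation}\label{eq:second}
|\tilde\rho|\le Ct^{(1-\sigma)/2}r^\theta,\qquad|\nabla\tilde w|\le Cr^\theta .
\end{equation}

In case (iii) we repeat the argument once. The source for $\tilde w$ is now $O(t^{-1/6}r^{2/3})$, and $\nabla\tilde w(0,x_0)=0$. Lemma~\ref{lem:grad} gives $|\nabla\tilde w|\le Cr^\theta$ for every $\theta<1$. Also $|\tilde\rho\nabla U|\le Ct^{-1/3}r^{2/3}\le Ct^{-2/3}r$. So the bound on the flux, and hence \eqref{eq:second}, holds for every $\theta<1$ in all three cases.

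\step{Step 5: conclusion.}
By \eqref{eq:b} and \eqref{eq:second},
\[
\partial_t\tilde w+\tfrac12\Delta\tilde w+\bb\cdot\nabla\tilde w=g:=F'(m)\tilde\rho-(\nabla U-\bb)\cdot\nabla\tilde w,\qquad|g|\le Ct^{-\beta/2}r^{2\theta}.
\]
Let $\mathsf D_j$ be a Littlewood-Paley projection onto frequencies of order $2^j$. It annihilates affine functions. Since $\bb$ is bounded, rescaling the symbol shows that the kernel of $\mathsf K_t:=\mathsf D_je^{t(\Delta/2+\bb\cdot\nabla)}$ is at most
\[
Ce^{-c4^jt}\,2^{jd}(1+2^j|y|)^{-d-3},\qquad 0\le t\le T .
\]
Duhamel's formula reads $\mathsf D_jw_0=\mathsf K_S\tilde w_S-\int_0^S\mathsf K_tg_t\,\dd t$. Therefore
\[
|\mathsf D_jw_0(x_0)|\le Ce^{-c4^jS}+C\int_0^Se^{-c4^jt}\,t^{-\beta/2}(2^{-j}+\sqrt t)^{2\theta}\,\dd t\le C\,2^{-j(2+2\theta-\beta)} .
\]
The point $x_0$ and the exponent $\theta<1$ are arbitrary, and $w_0$ is bounded. This proves \eqref{eq:goal} for $\alpha<4-\beta$.

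For the cost, apply the same kernel bound, with $\bb=0$, to the equation for $U$. Its source is $O(t^{-\beta/2})$, so $\|\mathsf D_jU_0\|_\infty\le C2^{-j(2-\beta)}$. This proves \eqref{eq:goal} for $\alpha<2-\beta$. \qed

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

\step{Setting.}
Write $\gamma=\gamma_q$, and $y(\bj):=|\bj|-j^*$. Let $(e_{j,a})_a$ be the orthonormal wavelets of level $j$. We use the standard bounds \cite[Chapter~4]{GN}
\[
\dim W_j\le C2^{jd},\qquad\Big\|\sum_a|e_{j,a}|\Big\|_\infty\le C2^{jd/2},\qquad\|[g]_j\|_\infty\le C2^{-j\alpha}\|g\|_{C^\alpha},
\]
with $L^\infty$ in place of $C^\alpha$ when $\alpha=0$. Elements of $W_j$ have frequencies of order $2^j$, so $\|g\|_{-\sigma}\le C2^{-j\sigma}\|g\|_\infty$ on $W_j$.

\step{Step 1: size of a block.}
Let $l\le k$ and $\bj=(j_1,\dots,j_l)$, with $j_1=j^*$. Let $g_i\in W_{j_i}$ for $i\le l$, and $g_i\in L_0^\infty$ for $i>l$. Then
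\begin{equation}\label{eq:block}
\big|D^k\Theta(\tilde\mu)[g_1,\dots,g_k]\big|\le C\,2^{-G(\bj)+\eps j^*}\|g_1\|_2\prod_{i=2}^k\|g_i\|_\infty .
\end{equation}
Indeed, Proposition~\ref{prop:influence} gives this bound with the factor $2^{-\alpha j^*-\sigma y(\bj)}$, for any $\alpha<q-\beta$. If $K=\infty$ or $y(\bj)\le Kj^*$, take $\sigma=0$. Otherwise take $\sigma=4/3$ if $K=1$, and $\sigma$ close to $1/K$ if $K\ge2$.

Note that $G(\bj)\ge2j^*$. Also, $G$ does not increase when entries of $\bj$ are deleted. For finite $K$, this is because $G$ is the larger of $qj^*$ and $(q-K\sigma_K)j^*+\sigma_Ky(\bj)$, and $q\ge K\sigma_K$.

\step{Step 2: an inequality between exponents.}
We claim that every tuple $\bj$ of length $l$ satisfies
\begin{equation}\label{eq:LP}
\gamma\big(d\,y(\bj)+2s|\bj|\big)\le l\big(G(\bj)+s|\bj|\big).
\end{equation}
For fixed $j^*$, both sides are piecewise affine in $y\in[0,(l-1)j^*]$, with at most one break, at $Kj^*$. So it suffices to take $y=(k-1)j^*$ for an integer $1\le k\le l$. Put $q_k:=q+\sigma_K(k-1-K)_+$, with $q_k=q$ if $K=\infty$. We need
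\[
\gamma\big((1-1/k)d+2s\big)\le ks+q_k .
\]
For $k=1$ this follows from $\gamma\le1/2$, and for $2\le k\le K+1$ from \eqref{eq:gamma}. For $k\ge K+2$, let $\lambda:=1+(k-1-K)/(kK)$, so that $1-1/k=\lambda K/(K+1)$. By the case $k=K+1$, the left-hand side is at most $\lambda((K+1)s+q)$. Now $\lambda(K+1)\le k$. Also $\lambda q\le q_k$, because $q/(kK)\le4/(K(K+2))\le\sigma_K$. This proves \eqref{eq:LP}. The last inequality is the reason for the value $\sigma_1=4/3$.

\step{Step 3: the pilot and the Taylor remainder.}
Put $\delta:=\mu-\tilde\mu$, so that $\|[\delta]_j\|_\infty\le C2^{-js}$. By Bernstein's inequality, with probability $1-O(1/n)$ all wavelet coefficients of $\hat\mu^0-\mu$ of level below $J$ are $O(\sqrt{\log n/n})$. On this event $\|[\delta]_{<J}\|_\infty\le Cn^{-\eps/3}$. The complement contributes $O(1/n)$ to the risk, by clipping. We condition on a pilot in the event.

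Suppose first that $(s,K)\ne(0,\infty)$. Choose an admissible $\sigma$ with $s+\sigma>0$. Then $\|\delta\|_{-\sigma}\le Cn^{-\eps/3}+C2^{-J(s+\sigma)}\le Cn^{-c}$, with $c>0$ independent of $p$. The segment from $\tilde\mu$ to $\mu$ lies in $\cM_0$. For $p\ge1/c$, Proposition~\ref{prop:influence} gives
\begin{equation}\label{eq:taylor}
\Theta(\tilde\mu+\delta)=\sum_{k=0}^p\frac1{k!}D^k\Theta(\tilde\mu)[\delta,\dots,\delta]+O(1/n).
\end{equation}

If $(s,K)=(0,\infty)$, we first replace $\delta$ by $[\delta]_{<J}$. For large $n$, all pairs involved lie in the class $\cM_0$ with constant $2M$. By Proposition~\ref{prop:influence} with $k=1$, the replacement changes $\Theta(\tilde\mu+\delta)$ by at most $C2^{-J(q-\eps)}\le Cn^{-\gamma+5\eps}$, since $\gamma\le q/d$. Then \eqref{eq:taylor} holds for the new $\delta$, with $\sigma=0$.

\step{Step 4: the discarded blocks.}
Expand each argument in \eqref{eq:taylor} into levels. This is legitimate because the partial sums converge boundedly and in $L^1$, and because $D^k\Theta$ is symmetric and bounded on $L^1\times L^\infty\times\dots\times L^\infty$. By \eqref{eq:block} and $G\ge2j^*$, the blocks with $2^{G(\bj)+s|\bj|}>n^\gamma$ contribute at most
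\[
C\sum2^{-(1-\eps)(G(\bj)+s|\bj|)}\,2^{-\eps j^*}\le Cn^{-(1-\eps)\gamma}.
\]

\step{Step 5: the retained blocks.}
Fix $\bj\in\mathcal J_k$, and write $[\hat\mu^i-\tilde\mu]_{j_i}=[\delta]_{j_i}+[\hat\mu^i-\mu]_{j_i}$. The error of the block is a sum over the nonempty sets of positions that carry the second term. Fix such a set. Let $\bj'=(j'_1,\dots,j'_l)$ be the corresponding levels, with the largest first. Let $A$ be the $l$-linear form obtained by putting $[\delta]_{j_i}$ in the other positions.

The $l$ random arguments are independent and centred, and their covariance operators on $L^2$ are at most $C/n$. The second moment of the term is therefore at most
\[
(C/n)^l\sum_{a_1,\dots,a_l}A[e_{j_1',a_1},\dots,e_{j_l',a_l}]^2=(C/n)^l\ \E\sum_{a_1}A[e_{j'_1,a_1},g_2,\dots,g_l]^2 ,
\]
where $g_i=\sum_a\pm e_{j_i',a}$ with independent random signs. The last sum is the squared norm of a linear form on $W_{j_1'}\subset L^2$, and $\|g_i\|_\infty\le C2^{j_i'd/2}$. By \eqref{eq:block}, the term has root mean square at most
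\[
Cn^{-l/2+\eps}\,2^{d\,y(\bj')/2-G(\bj')} .
\]
By Step~1, $G(\bj')+s|\bj'|\le\gamma\log_2n$. Since $l\ge2\gamma$, \eqref{eq:LP} gives
\[
\tfrac d2\,y(\bj')-G(\bj')\le\Big(\frac l{2\gamma}-1\Big)\big(G(\bj')+s|\bj'|\big)\le\Big(\frac l2-\gamma\Big)\log_2n .
\]
So each term has root mean square at most $Cn^{-\gamma+\eps}$. There are $O((\log n)^p)$ terms, and the proposition follows. \qed

\section{Proof of Proposition \ref{prop:layer}}\label{app:layer}

\step{Setting.}
Put $\omega(t):=(1+t/h^2)^{-3}$ and $\kappa:=F'(1)$. The uniform pair has the solution $z_*=(1,0)$ on both sides. Let $z$ be the branch of Lemma~\ref{lem:branch} through $z_*$, with $\sigma=0$. The argument does not depend on which side is perturbed, so by symmetry it suffices to treat $\cC$ and $\Theta_\zeta$.

\step{Step 1: an approximate solution.}
Define
\[
V_t:=-\int_t^\infty P_{\tau-t}F(1+u_\tau)\,\dd\tau .
\]
By \eqref{eq:osc}, $|V|\le Ch^2\omega$ and $|\nabla V|\le Ch\omega$. Let $z^a$ be $(1+u,V)$ on the perturbed side and $(1,0)$ on the other. We insert $z^a$ in \eqref{eq:fp}. The residual in the density is at most
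\[
C\int_0^t(t-\tau)^{-1/2}h\,\omega(\tau)\,\dd\tau\le\frac{Ch^3}{h+\sqrt t}\le Ch^{5/2}t^{-1/4}.
\]
The residual in the potential comes from $\frac12\nabla V\cdot\nabla V$ and from the junction, and is $O(h^3)$ in $C^1$. So the residual is $O(h^{5/2})$ in $X_{1/2}$.

Both $z$ and $z^a$ are within $C\eps_1$ of $z_*$ in $X_0$. For $V$ this uses $\|u_t\|_\infty\le C\eps_1e^{-ct}$. Hence the average $\bar L$ of $D\cN$ over the segment from $z^a$ to $z$ is within $C\eps_1$ of $L_{z_*}$, as an operator on $X_{1/2}$. The residual equals $(I-\bar L)(z-z^a)$. For small $\eps_1$, Step~4 of Appendix~\ref{app:wp} gives
\begin{equation}\label{eq:approx}
\|z-z^a\|_{X_{1/2}}\le Ch^{5/2}.
\end{equation}

\step{Step 2: the cost.}
Apply \eqref{eq:DC} and \eqref{eq:approx} to $\lambda\delta$, for $0\le\lambda\le1$. This gives
\[
\frac{\dd}{\dd\lambda}\cC(\mathbf 1+\lambda\delta)=\int_0^\infty\langle u_t,F(1+\lambda u_t)\rangle\,\dd t+O(h^{5/2}).
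\]
Since $\cC(\mathbf 1)=0$, integrating in $\lambda$ proves \eqref{eq:layerC}.

\step{Step 3: an identity for $\Theta_\zeta$.}
Let $(\rho,w)$ solve \eqref{eq:linfp} at $z_*$, with $\zeta=\cos2\pi x_1$ and zero initial densities. The compact operator $L_{z_*}$ preserves the closed subspace of functions of time multiplied by $\zeta$. So $(\rho,w)$ has this form, and \eqref{eq:lin} becomes an ODE with constant coefficients. On the perturbed side, $\ell=w_0$ is a multiple of $\zeta$, and
\[
\nabla w_t=\nabla\ell+O(t),\qquad\rho_t=-t\,\ell''+O(t^2).
\]
Write $m=1+v$ and $F_2(v):=F(1+v)-\kappa v$. Equations \eqref{eq:mfg} and \eqref{eq:lin} give, on each side,
\begin{equation}\label{eq:exact}
\frac{\dd}{\dd t}\big(\langle w,v\rangle-\langle\rho,U\rangle\big)=\int v\,\nabla U\cdot\nabla w-\rho\,F_2(v)+\tfrac12\rho\,\nabla U\cdot\nabla U .
\end{equation}
At the junction, $v=U^0+U^1+O(h^5)$, by \eqref{eq:junction} and \eqref{eq:approx}. By \eqref{eq:linjunction}, the two brackets there add up to $\Theta_\zeta+O(h^5)$. At $t=0$ they add up to $\langle\ell,\delta\rangle$.

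We integrate \eqref{eq:exact} in time and use \eqref{eq:approx}. The unperturbed side contributes $O(h^5)$. On the perturbed side, $v=u+O(h^{5/2}t^{-1/4})$ and $\nabla U=\nabla V+O(h^{5/2})$. Replacing $v\nabla U\cdot\nabla w$ by $u\nabla V\cdot\nabla\ell$ costs at most
\[
C\int_0^T\big(h^{5/2}\omega+h^{7/2}t^{-1/4}\omega+h^5t^{-1/4}+th\omega\big)\,\dd t\le Ch^{9/2}.
\]
We have $|F_2(v)-F_2(u)|\le C(|u|+|v-u|)|v-u|$. So replacing $-\rho F_2(v)$ by $t\ell''F_2(u)$ costs $O(h^5)$. The last term of \eqref{eq:exact} contributes $O(h^5)$, and so does extending the time integral to infinity. Thus
\begin{equation}\label{eq:almost}
\Theta_\zeta(\mathbf 1+\delta)=\langle\ell,\delta\rangle+\int_0^\infty\!\!\int\big[u\,\ell'\,\partial_1V+t\,\ell''F_2(u)\big]+O(h^{9/2}).
\end{equation}

\step{Step 4: the transport term.}
By the definition of $V$,
\[
\int_0^\infty\!\!\int u\,\ell'\,\partial_1V=\int_0^\infty\langle F(1+u_t),y_t\rangle\,\dd t,
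\]
where $(\partial_t-\frac12\Delta)y=\partial_1(u\ell')$ and $y_0=0$. Put $y^a:=t\,\partial_1(u\ell')+\frac{t^2}2\ell''\partial_1^2u$. When we apply $\partial_t-\frac12\Delta$ to $y^a$, the two terms $\pm t\,\ell''\partial_1^2u$ cancel, and
\[
(\partial_t-\tfrac12\Delta)y^a=\partial_1(u\ell')+O\big((th^{-1}+t^2h^{-3})\,\omega^2\big).
\]
So $|y-y^a|\le Ch^3$, and replacing $y$ by $y^a$ costs $O(h^5)$. Integration by parts gives
\[
\int F(1+u)\,\partial_1(u\ell')=\int\ell''\big[uF(1+u)-f(1+u)\big].
\]
Finally, $uF(1+u)-f(1+u)+F_2(u)=\Pi(1+u)-\kappa u$. Inserting this in \eqref{eq:almost} proves \eqref{eq:layerT}, with $\Lambda(\delta):=\langle\ell,\delta\rangle-\kappa\int_0^\infty t\,\langle\ell'',u_t\rangle\,\dd t$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\step{Step 1: upper bounds.}
For the cost, apply Proposition~\ref{prop:upper}. For the drift and the marginal, use it to estimate the real Fourier coefficients of $\log\varphi_{t_0}$ and $\log\bar\varphi_{T-t_0}$ at all nonzero frequencies of size at most $n^\eps$. By Proposition~\ref{prop:wp}, the remaining frequencies contribute less than any negative power of $n$ in $C^1$. We obtain both functions, up to additive constants, with expected $C^1$ error $O(n^{-\gamma_4+(d+7)\eps})$. This gives $b_{t_0}$. For $m_{t_0}$, we add the two estimates, clip the sum, exponentiate and normalize. These operations are Lipschitz for the uniform norm. Since $\eps$ is arbitrary, the upper bounds follow.

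\step{Step 2: reduction, and the parametric lower bound.}
From now on $F(1)=0$, $\mu_0=1$ and $\zeta=\cos2\pi x_1$, and all perturbations act on $\mu_T$. We have
\[
\Theta_\zeta=-\frac1{2\pi}\langle\sin2\pi x_1,(b_{t_0})_1\rangle,\qquad\Theta_\zeta+\bar\Theta_\zeta=\langle\zeta,\log m_{t_0}\rangle ,
\]
and $m_{t_0}$ is bounded above and below. So it suffices to bound from below the risk for
\[
\Theta\in\{\Theta_\zeta,\ \Theta_\zeta+\bar\Theta_\zeta,\ \cC\}.
\]

Linearize at $\mathbf 1$ in the direction $\zeta$. Solving \eqref{eq:lin} on $[0,T]$, we find that $m_t$ varies by $g(t)\zeta$, where
\[
g(t)=\frac{\sinh\varpi t}{\sinh\varpi T},\qquad\varpi:=2\pi\sqrt{\pi^2+F'(1)} .
\]
The variations of $\log\varphi_t$ and $\log\bar\varphi_{T-t}$ are $\frac12(g\pm g'/(2\pi^2))\zeta$. They show that the function $\ell$ of Proposition~\ref{prop:layer} is a nonzero multiple of $\zeta$ for $\Theta_\zeta$ and for $\Theta_\zeta+\bar\Theta_\zeta$. Since $g'(T)>2\pi^2g(T)$, \eqref{eq:DC} shows that $D^2\cC(\mathbf 1)[\zeta,\zeta]>0$.

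In all three cases, $\lambda\mapsto\Theta(\mathbf 1+\lambda\zeta)$ has a nonzero derivative at some arbitrarily small $\lambda$. Le Cam's two-point argument gives a risk of at least $cn^{-1/2}$.

It remains to prove a lower bound $cn^{-\gamma_{q,k}}$ for each integer $2\le k\le K+1$ with $\gamma_{q,k}<1/2$. For such $k$,
\begin{equation}\label{eq:highd}
d>2ks+2q .
\end{equation}

\step{Step 3: choice of a bump.}
For a Schwartz function $\eta_0$ on $\R^d$, let $\eta:=\Delta^6\eta_0$ and $u_t:=P_t\eta$. Define
\begin{align*}
B_2(\eta)&:=\frac{F^{(k-1)}(1)}{k!}\int_0^\infty\!\!\int_{\R^d}u^k,\\
B_4(\eta)&:=\int_0^\infty\!\!\int_{\R^d}\Big[\frac{\Pi^{(k)}(1)}{k!}\,t\,u^k+\frac{F^{(k-1)}(1)}{2(k-1)!}\,t^2u^{k-1}\partial_1^2u\Big].
\end{align*}
These are continuous in $\eta_0$, because $\|u_t\|_\infty\le C(1+t)^{-6}$ and $\|u_t\|_1+\|\partial_1^2u_t\|_1\le C$. We claim that $B_q(\eta)\ne0$ for some real $\eta_0\in C_c^\infty((0,1)^d)$.

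First take $\hat\eta\ge0$ smooth, even, compactly supported in $\{|\xi_1|>|\xi_2|\}$, and positive at $\pm e_1$ and $\pm2e_1$. For every $k\ge2$, some $k$ of these four vectors, with repetitions, add up to zero. By Fourier inversion, for all $t$,
\[
\int u_t^k>0,\qquad\int u_t^{k-1}(\partial_1^2-\partial_2^2)u_t<0 .
\]
By (A2), $B_2(\eta)\ne0$. Also, exchanging $x_1$ and $x_2$ changes the value of $B_4$, so one of the two values is nonzero. Now approximate $\eta_0=\Delta^{-6}\eta$ by a compactly supported function, and dilate and translate it. This proves the claim.

\step{Step 4: two priors with separated means.}
Let $\pi_0$ and $\pi_1$ give mass $2^{1-k}\binom ki$ to the point $i/k$, for even and odd $0\le i\le k$ respectively. Their moments agree up to order $k-1$, and differ at order $k$. Define $h$ by
\[
1/h:=\big\lceil n^{k/((k-1)d+2ks)}\big\rceil .
\]
Let $\mathcal G$ be the set of points $y$ of the grid of mesh $h$ in $\T^d$ with $\zeta(y)\ge1/2$. Put
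\[
\delta_\xi:=\sum_{y\in\mathcal G}\xi_y\,\eta_y,\qquad\eta_y(x):=\eta\Big(\frac{x-y}h\Big).
\]
Under $\E_i$, the variables $\xi_y$ are independent with law $\pi_i$. Since $\eta=\Delta^6\eta_0$, the perturbation $\lambda\delta_\xi$ satisfies the hypotheses of Proposition~\ref{prop:layer} for all complex $|\lambda|\le\lambda_0$, with $\lambda_0$ independent of $h$ and $\xi$. Consider the holomorphic function
\[
\Phi(\lambda):=\E_1\Theta(\mathbf 1+\lambda\delta_\xi)-\E_0\Theta(\mathbf 1+\lambda\delta_\xi).
\]
Its Taylor coefficient of order $l$ is the difference of the expectations of a homogeneous polynomial of degree $l$ in $\xi$. It vanishes for $l<k$. For $l=k$, only the monomials $\xi_y^k$ contribute.

Apply Proposition~\ref{prop:layer}. The linear term cancels, so $|\Phi|\le Ch^q$ on the disc. By Cauchy's inequality, the error term contributes $O(h^{q+1/2})$ to the coefficient of order $k$. In the main term, we rescale space by $h$ and time by $h^2$, and use dominated convergence with the bounds of Step~3. Uniformly in $y$, the coefficient of $\lambda^k\xi_y^k$ is
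\[
h^{d+2}\big(B_2(\eta)+o(1)\big)\quad\text{if }q=2,\qquad h^{d+4}\big(\ell''(y_1)B_4(\eta)+o(1)\big)\quad\text{if }q=4 .
\]
On $\mathcal G$, the function $\ell''$ has constant sign and is bounded away from zero. Moreover $|\mathcal G|\ge ch^{-d}$. Hence, for small $h$,
\[
|\Phi(\lambda)|\ge ch^q|\lambda|^k-Ch^q|\lambda|^{k+1},\qquad|\lambda|\le\lambda_0/2 .
\]
Take $\lambda:=c_0h^s$, with $c_0$ a small constant. Then $\mathbf 1+\lambda\delta_\xi\in\cM_s$ for all $\xi$, and
\begin{equation}\label{eq:sep}
|\Phi(\lambda)|\ge c'h^{q+ks}\ge c''n^{-\gamma_{q,k}}.
\end{equation}

\step{Step 5: concentration under each prior.}
The moments of $\eta$ of order below $12$ vanish. By Proposition~\ref{prop:influence} for the first derivative, changing one $\xi_y$ changes $\Theta$ by at most $C\lambda h^{d+q-1/2}$. By the Efron-Stein inequality, the standard deviation of $\Theta$ under either prior is at most $Ch^{s+d/2+q-1/2}$. By \eqref{eq:highd}, this is $o(h^{q+ks})$.

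\step{Step 6: the priors cannot be distinguished.}
Since $\int\eta=0$, each grid cell has mass $h^d$ for every $\xi$. So the assignment of the $n$ samples to cells is independent of $\xi$, and has the same law under both priors. Given this assignment, the cells are independent. If a cell of $\mathcal G$ contains $N$ samples, their rescaled positions have the density
\[
p_i(x^1,\dots,x^N)=\int\prod_{a=1}^N\big(1+\lambda\xi\,\eta(x^a)\big)\,\pi_i(\dd\xi).
\]
We may assume that $\lambda\|\eta\|_\infty\le1/2$, so that $p_i\ge2^{-N}$. The products of $\eta(x^a)$ over different subsets of indices are orthogonal, and those of size less than $k$ cancel in $p_1-p_0$. Therefore
\[
\int(\sqrt{p_1}-\sqrt{p_0})^2\le2^N\int(p_1-p_0)^2\le4^N(\lambda\|\eta\|_\infty)^{2k}\,1_{\{N\ge k\}} .
\]
The variable $N$ is binomial with mean $nh^d$, and $nh^d\le1$ by \eqref{eq:highd}. Hence
\[
\E\big[4^N1_{\{N\ge k\}}\big]\le\sum_{l\ge k}\frac{(4nh^d)^l}{l!}\le C(nh^d)^k .
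\]
The squared Hellinger distance is subadditive over products. Between the two laws of the data, it is thus at most
\[
Ch^{-d}(nh^d)^k\lambda^{2k}=Cc_0^{2k}\,n^kh^{(k-1)d+2ks}\le Cc_0^{2k}.
\]
For small $c_0$, their total variation distance is at most $1/2$.

Given any estimator $\widehat\Theta$, choose the prior whose mean $\E_i\Theta$ is closer to it. Under one of the two priors, this test errs with probability at least $1/4$. By Step~5, under that prior $|\widehat\Theta-\Theta|\ge|\Phi(\lambda)|/4$ with probability at least $1/4-o(1)$. By \eqref{eq:sep}, the risk is at least $cn^{-\gamma_{q,k}}$. Taking the best $k$, or letting $k\to\infty$ after $n\to\infty$ if the infimum in \eqref{eq:gamma} is not attained, completes the proof. \qed

\end{document}
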